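\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Exx}{E_{xx}}
\newcommand{\Exy}{E_{xy}}
\newcommand{\Eyy}{E_{yy}}
\newcommand{\Ndir}{N_{\mathrm{dir}}}
\newcommand{\Ncor}{N_{\mathrm{cor}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Canonical Correlation Analysis\\ with Fewer Samples than Dimensions}
\author{Claude}
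\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity bounds of Gao, Garber, Srebro, Wang and Wang for canonical correlation analysis (CCA) are at least linear in the larger of the two dimensions $d_x\ge d_y$. We determine how far they can be lowered for the canonical direction of the smaller view and for the canonical correlation. Fix the accuracy $\epsilon$, the singular value gap $\Delta$ and the condition number $1/\gamma$, outside an explicit set of measure zero. For Gaussian and sub-Gaussian inputs, the direction then has sample complexity $\Theta(d_x^{1-1/k}d_y^{1/k})$. The integer $k$ is given in closed form and grows like $\gamma^{-1/2}\log\frac1{\epsilon\Delta}$. Thus the gap and the condition number determine the \emph{exponent} of the dimension. Between two consecutive thresholds we find the exact limit of the minimax angle, and as $d_y\to\infty$ it is either below $45^\circ$ or equal to $90^\circ$. The canonical correlation obeys the same law with a different $k$. The lower bounds hold for all estimators and are attained in one pass over the data. We also give bounds with universal constants that cover vanishing $\epsilon$, $\Delta$ and $\gamma$.
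\end{abstract}

\section{Introduction}\label{sec:intro}

Consider centered random vectors $x\in\R^{d_x}$ and $y\in\R^{d_y}$ with $d_x\ge d_y$. Write $\Exx=\bbE[xx^\top]$, $\Exy=\bbE[xy^\top]$ and $\Eyy=\bbE[yy^\top]$. Population CCA is the problem
\[
\max_{u,v}\; u^\top\Exy v\qquad\text{s.t.}\qquad u^\top\Exx u=v^\top\Eyy v=1 .
\]
Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $T:=\Exx^{-1/2}\Exy\Eyy^{-1/2}$. The optimal value is $\rho_1$, and at the optimum $(u^*,v^*)$ the vector $\Eyy^{1/2}v^*$ is the top eigenvector of $T^\top T$.

Let $d=d_x+d_y$ and $\rho_1-\rho_2\ge\Delta$. For sub-Gaussian inputs and small $\epsilon$, \citet{Gao19} showed that $\tilde O(d/\epsilon^2)$ samples give $\rho_1$ to within $\epsilon$, and that $\tilde O(d/(\epsilon\Delta^2))$ samples give both directions with alignment $1-\epsilon$. They matched the second bound by a lower bound for the pair $(u^*,v^*)$. The factor $d_x$ in that lower bound pays for the $d_x$ coordinates of $u^*$, so it leaves open whether $v^*$ and $\rho_1$ are cheaper.

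These two quantities are often the ones of interest. The vector $v^*$ is the ``most predictable criterion'' of \citet{Hotelling35}: the combination of the outcomes $y$ that $x$ predicts best. For example, $x$ may be a genotype and $y$ a list of traits. In such problems the sample size can be far below $d_x$. Then every combination of the outcomes is fitted perfectly, and empirical risk minimization (ERM) gives no information. We show that $v^*$ can still be learned in this regime, and we determine how well.

\paragraph{Our contributions} Let $1/\gamma$ bound the condition numbers of the auto-covariances, which are unknown.
\begin{itemize}
\item First, we prove that every estimator of $v^*$ needs $\Omega(d_x^{1-1/k}d_y^{1/k})$ samples, for an explicit $k=k(\epsilon,\Delta,\gamma)$, and we prove the analogous bound for $\rho_1$ (Theorem~\ref{thm:lower}). The hard instances hide $v^*$ among the other canonical directions by means of the unknown whitening. We put a prior on them under which the law of the outcomes given the features is exactly Gaussian.
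\item Second, we give a one-pass algorithm that attains the same $k$ (Theorem~\ref{thm:upper}). This settles the dependence on both dimensions up to a constant factor, and it gives the exact limiting minimax error (Theorem~\ref{thm:exact} and Corollary~\ref{cor:limit}). For example, let $\gamma=1/4$ and $\Delta=0.4$, with $d_y$ large. Any constant alignment with $v^*$ requires $\Omega(d_x^{2/3}d_y^{1/3})$ samples, and squared alignment $0.99$ takes $\Theta(d_x^{3/4}d_y^{1/4})$.
\item Third, for Gaussian inputs we let all parameters vary (Theorem~\ref{thm:uniform}). Up to one logarithmic factor and the constant in the exponent, the sample complexity of $v^*$ is
\[
\frac{d_y}{\epsilon\Delta^2}+\frac{\sqrt{d_xd_y}}{\sqrt\epsilon\,\Delta^2}
+d_x\Big(\frac{d_y}{d_x}\Big)^{\Theta\left(\sqrt\gamma/\log\frac1{\epsilon\Delta}\right)} .
\]
\end{itemize}
The closest earlier results are those of \citet{KV18} for scalar $y$, where there is no direction to learn, and those of \citet{CZ18} and \citet{ML20}, which need more than $d_x$ samples. We compare with them in Section~\ref{sec:total}.

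\paragraph{Notation} We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Also $\sym(A)=(A+A^\top)/2$, and $\mathcal T_j$ is the Chebyshev polynomial of degree $j$. The positive constants $c,C$ may change from line to line. They are universal, except that they may depend on the sub-Gaussian constant below.

\section{Problem setup}\label{sec:setup}

\paragraph{Assumptions} We use the two assumptions of \citet{Gao19}, with $\gamma,\Delta\in(0,1)$.
\begin{enumerate}
\item \textbf{Bounded covariances}: the eigenvalues of $\Exx$ and $\Eyy$ lie in $[\gamma,1]$.
\item \textbf{Singular value gap}: $d_y\ge2$ and $\rho_1-\rho_2\ge\Delta$. This is assumed only when learning $v^*$.
\end{enumerate}

\paragraph{Distribution classes} In the \emph{Gaussian} class, $(x,y)$ is jointly Gaussian. In the larger \emph{sub-Gaussian} class, every linear function $Z$ of $(x,y)$ satisfies $\mathbb P(Z^2>t\,\bbE Z^2)\le2e^{-t/K}$ for all $t>0$, where $K\ge2$ is fixed. Our lower bounds are proved for the Gaussian class, so they hold for both.

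\paragraph{Measure of error} We use the $y$-part of the alignment of \citet{Gao19}, squared to remove the sign:
\[
\err(v):=1-\frac{(v^\top\Eyy v^*)^2}{v^\top\Eyy v}.
\]
This is the squared sine of the angle between $\Eyy^{1/2}v$ and $\Eyy^{1/2}v^*$. Let $\Ndir(\epsilon,\Delta,\gamma)$ be the least $N\ge1$ for which some estimator based on $N$ i.i.d.\ samples has $\err(\hat v)\le\epsilon$ with probability at least $2/3$, for every distribution in the class that satisfies both assumptions. Define $\Ncor(\epsilon,\gamma)$ in the same way for the goal $|\hat\rho-\rho_1|\le\epsilon$, under Assumption~1 alone. Estimators may be randomized and may know $\epsilon,\Delta,\gamma$.

\paragraph{Thresholds} For $k\ge1$ put
\[
N_k:=d_x^{1-1/k}d_y^{1/k},\qquad
\eta_k:=\frac1{\cosh\big(2(k-1)\artanh\sqrt\gamma\big)} .
\]
The $N_k$ increase from $N_1=d_y$ and $N_2=\sqrt{d_xd_y}$ towards $d_x$. For integer $k$ we have $1/\eta_k=\mathcal T_{k-1}\big(\frac{1+\gamma}{1-\gamma}\big)$. For $\epsilon\in(0,\frac12]$ put
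\begin{equation}\label{e:kappa}
\Lambda:=\frac{1-\Delta}{\Delta(2-\Delta)\sqrt{\epsilon(1-\epsilon)}},\qquad
\eta_*:=\frac1{\sqrt{1+\Lambda^2}},\qquad
\kappa(\epsilon,\Delta,\gamma):=1+\frac{\arsinh\Lambda}{2\artanh\sqrt\gamma}.
\end{equation}
We will see that $\eta_k$ is the relative accuracy to which $T^\top T$ can be learned when $N_k\ll N\ll N_{k+1}$, and that $\eta_*$ is the relative accuracy that error $\epsilon$ requires. The definitions give
\begin{equation}\label{e:equiv}
k>\kappa(\epsilon,\Delta,\gamma)\iff\eta_k<\eta_* .
\end{equation}
The proofs of all statements are in the appendix.

\section{Lower bound for Gaussian inputs}\label{sec:lower}

\paragraph{Roadmap for this section} We first build distributions that differ in $T^\top T$ but agree in low-order moments. We then choose a prior on the nuisance parameters and compute the law of the data exactly (Lemma~\ref{lem:exact}). Lemma~\ref{lem:prior} shows that the prior concentrates on valid instances, and Theorem~\ref{thm:lower} follows. In the construction $x\in\R^p$ and $y\in\R^m$, where later $p=d_x$ and $m\le d_y$.

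\subsection{The hard instances}

We start from a classical property of the Chebyshev points.

\begin{lemma}\label{lem:nodes}
For each integer $k\ge1$ there are distinct $t_1,\dots,t_k\in[\gamma,1]$ and reals $L_1,\dots,L_k$ such that $\sum_a|L_a|=1/\eta_k$, and $\sum_aL_af(t_a)=f(0)$ for every polynomial $f$ of degree less than $k$.
\end{lemma}

Fix an $m\times m$ matrix $D\succeq0$. Call a symmetric matrix $M$ \emph{admissible} if
\[
(1-\eta_k)D\preceq M\preceq(1+\eta_k)D\qquad\text{and}\qquad M\preceq I .
\]
For such $M$, the matrices
\[
\Omega_a:=\eta_k|L_a|\,D+L_a(M-D),\qquad a=1,\dots,k,
\]
are positive semidefinite and sum to $M$. Let $q_a:=1/t_a-1\ge0$. Given $U=[U_1,\dots,U_k]$ with $U_a\in\R^{p\times m}$, let $P_{M,U}$ be the Gaussian distribution defined by
\begin{equation}\label{e:model}
x\sim\calN\Big(0,\big(I+\textstyle\sum_aq_aU_aU_a^\top\big)^{-1}\Big),\qquad
y=\sum_at_a^{-1/2}\,\Omega_a^{1/2}U_a^\top x+(I-M)^{1/2}\xi,
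\end{equation}
where $\xi\sim\calN(0,I_m)$ is independent of $x$.

Suppose for a moment that $U^\top U=I$. Then $\Eyy=I$ and $T^\top T=M$, while $\Exy^\top\Exx^{j-1}\Exy=\sum_at_a^j\Omega_a$ does not depend on $M$ for $1\le j<k$. This is a matrix form of the moment matching method of \citet{LNS99} and \citet{WY16}. Matching these moments does not by itself limit an arbitrary estimator. For that we must compare mixtures over $U$.

\subsection{A prior with a Gaussian posterior}

The likelihood of $N$ draws of $x$ is a Gaussian function of $U$ multiplied by a determinant. We choose a prior, depending on $N$, that cancels the determinant:
\begin{equation}\label{e:prior}
\pi(U)\;\propto\;\exp\big(-\tfrac p2\norm U_F^2\big)\,\det\big(I+\textstyle\sum_aq_aU_aU_a^\top\big)^{-N/2}.
\end{equation}
It is proper because the determinant is at least one. Cancelling a normalizing constant in this way is a familiar device in Bayesian computation. Draw $U\sim\pi$, and let the rows of $X\in\R^{N\times p}$ and $Y\in\R^{N\times m}$ be $N$ samples from $P_{M,U}$. The law of $(U,X)$ does not depend on $M$.

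\begin{lemma}[Exact law of the data]\label{lem:exact}
Let $N\le p$, and diagonalize $G:=XX^\top/p=Q\diag(s_1,\dots,s_N)Q^\top$. Given $X$, the rows of $Q^\top Y$ are independent, and the $i$-th has law $\calN(0,K_M(s_i))$. For all admissible $M,M'$ and all $s>0$,
\[
\norm{K_M(s)-I}\le|1-s|,\qquad K_M(s)-K_{M'}(s)=h(s)\,(M'-M),
\]
where $h$ is a scalar function with $|h(s)|\le|1-s|^k$.
\end{lemma}

The determinant in~\eqref{e:prior} changes the prior by an exponentially large factor. The next lemma shows that it has little effect on the geometry when $N\ll p$.

\begin{lemma}[Concentration of the prior]\label{lem:prior}
There is a universal $C_0\ge1$ with the following property. Let $N\ge km$ and $\theta:=C_0\sqrt{N/p}<1$. With probability at least $0.99$, both $\norm{G-I}\le\theta$ and $\norm{U^\top U-I}\le\theta$. Whenever $\norm{U^\top U-I}\le\theta$, the distribution $P_{M,U}$ satisfies
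\[
\tfrac{\gamma}{1+\theta}I\preceq\Exx\preceq I,\qquad \Cov(y\mid x)=I-M,\qquad
(1-\theta)M\preceq\Cov(\bbE[y\mid x])\preceq(1+\theta)M .
\]
\end{lemma}

\subsection{The resulting bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\delta\in(0,1]$ there is $c_\delta>0$, depending only on $\delta$, such that the following holds for the Gaussian class. Let $k\ge1$ be an integer, and let $(\epsilon',\Delta',\gamma'):=(1+\delta)(\epsilon,\Delta,\gamma)$ satisfy $\epsilon'<\frac12$ and $\Delta',\gamma'<1$.
\begin{enumerate}
\item[(a)] If $k\le\kappa(\epsilon',\Delta',\gamma')$, then $\Ndir(\epsilon,\Delta,\gamma)\ge c_\delta N_{k+1}$.
\item[(b)] If $k\le\kappa(\frac12,\Delta',\gamma')$ and $d_y\ge1/c_\delta$, then $\Ndir(1-\frac\delta2,\Delta,\gamma)\ge c_\delta N_{k+1}$.
\item[(c)] If $k\le\kappa(\frac12,2\epsilon',\gamma')$, then $\Ncor(\epsilon,\gamma)\ge c_\delta N_{k+1}$.
\end{enumerate}
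\end{theorem}

\paragraph{Proof sketch} Let $r=1-\Delta'$ and $M_v=r^2I+(1-r^2)vv^\top$. The hypothesis of (a) makes $M_v$ admissible, for one common $D$, for every unit $v$ at angle $\arcsin\sqrt{\epsilon'}$ from a fixed axis. By Lemma~\ref{lem:exact}, the data carry $O(N\theta^{2k})$ nats of information about $v$, which is of order $N^{k+1}/d_x^k$. To do better than outputting the axis, an estimator needs $\Omega(d_y)$ nats. The two quantities meet at $N=N_{k+1}$.

\begin{remark}
The instances built from $M_v$ have $\rho_1=1$. So $v^*$ is hard to find even though $v^{*\top}y$ is an exact linear function of $x$. A singular joint covariance is not essential. Adding a little independent noise to $y$ cannot increase any divergence, and it changes the population quantities by an arbitrarily small amount.
\end{remark}

\section{Streaming Chebyshev CCA}\label{sec:upper}

With fewer than $d_x$ samples we cannot estimate $\Exx^{-1}$. Following \citet{KV18}, we replace the inverse by a polynomial and estimate each monomial without bias. For an integer $k\ge2$ let
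\[
P_k(t):=1-\eta_k\,\mathcal T_{k-1}\Big(\frac{1+\gamma-2t}{1-\gamma}\Big)=\sum_{j=1}^{k-1}\alpha_jt^j .
\]
The constant term vanishes, and $|P_k-1|\le\eta_k$ on $[\gamma,1]$. Algorithm~\ref{alg} estimates $\Exy^\top\Exx^{-1}P_k(\Exx)\Exy$. It reads each sample once. If the products are accumulated sample by sample, it needs $O(d_xd_y)$ memory and $O(d_xd_y)$ operations per sample.

\begin{algorithm}[h]
\caption{Streaming Chebyshev CCA.}\label{alg}
\begin{algorithmic}
\STATE Read $k$ batches of $n$ samples. Batch $j$ has empirical covariances $\Sigma^{(j)}_{xx},\Sigma^{(j)}_{xy},\Sigma^{(j)}_{yy}$.
\STATE $W_1\leftarrow\Sigma^{(1)}_{xy}$, and $W_j\leftarrow\Sigma^{(j)}_{xx}W_{j-1}$ for $j=2,\dots,k-1$.
\STATE $\widehat H\leftarrow\sym\big(\Sigma_{xy}^{(k)\top}\sum_{j=1}^{k-1}\alpha_jW_j\big)$.
\STATE Return the top generalized eigenpair $(\hat\lambda,\hat v)$ of $(\widehat H,\Sigma^{(k)}_{yy})$.
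\end{algorithmic}
\end{algorithm}

\paragraph{Roadmap for this section} Lemma~\ref{lem:noise} bounds the sampling error, and Lemma~\ref{lem:angle} turns relative and additive errors into an angle. The algorithm is equivariant under invertible linear maps of $y$, so both lemmas take $\Eyy=I$.

\begin{lemma}[Sampling error]\label{lem:noise}
Let $(x,y)$ be sub-Gaussian with $\gamma I\preceq\Exx\preceq I$ and $\Eyy=I$, and let $n\ge Cd_y$. With probability at least $0.9$, $(\hat\lambda,\hat v)$ is a top eigenpair of a symmetric matrix $\widehat M$ with
\[
\norm{\widehat M-T^\top P_k(\Exx)T}\le\zeta:=C_1^k\sqrt{d_y/n}\;\max(1,d_x/n)^{(k-1)/2},
\]
where $C_1\ge1$ is a constant.
\end{lemma}

The Davis--Kahan theorem would lose a constant factor in the angle, and here such a loss can change the exponent. We use instead a sharp relative bound, related to Wielandt's inequality and to the relative $\sin2\theta$ theorems of \citet{Li00}.

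\begin{lemma}[Relative perturbation]\label{lem:angle}
Let $\Eyy=I$, $\epsilon\le\frac12$, $\rho_1>0$ and $\rho_2\le(1-\Delta)\rho_1$. Suppose that a symmetric matrix $\widehat M$ satisfies $|a^\top(\widehat M-T^\top T)a'|\le\eta\norm{Ta}\norm{Ta'}+\zeta$ for all unit vectors $a,a'$, where
\begin{equation}\label{e:cond}
\frac\eta{\eta_*}+\frac{\zeta}{(\rho_1^2-\rho_2^2)\sqrt{\epsilon(1-\epsilon)}}<1 .
\end{equation}
Then every top eigenvector $\hat v$ of $\widehat M$ has $\err(\hat v)<\epsilon$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Consider the sub-Gaussian class. Let $\epsilon<\frac12$ and let $k$ be an integer.
\begin{enumerate}
\item[(a)] If $k>\kappa(\epsilon,\Delta,\gamma)$, then $\Ndir(\epsilon,\Delta,\gamma)=O(N_k)$.
\item[(b)] If $k>\kappa(\frac12,2\epsilon,\gamma)$, then $\Ncor(\epsilon,\gamma)=O(N_k)$.
\end{enumerate}
Both bounds are attained through Algorithm~\ref{alg}, with constants that do not depend on $d_x$ or $d_y$.
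\end{theorem}

\begin{remark}
If $\rho_2=0$, Lemma~\ref{lem:angle} applies with $\Delta$ arbitrarily close to $1$, and then $k=2$ suffices. The same is true if $\Exx=I$. The higher thresholds therefore come from unknown whitening and residual correlations acting together. The single canonical pair model, which gives the lower bound of \citet{Gao19}, has neither feature.
\end{remark}

\section{Total sample complexity}\label{sec:total}

\subsection{Fixed accuracy, gap and condition number}

\begin{theorem}[Exact exponents]\label{thm:exact}
Fix $\epsilon\in(0,\frac12)$ and $\Delta,\gamma\in(0,1)$. Let $\kappa$ be as in~\eqref{e:kappa}, and let
\[
\kappa_{\mathrm{cor}}:=\kappa(\tfrac12,2\epsilon,\gamma)=1+\frac{\log\frac{1-\epsilon}\epsilon}{2\artanh\sqrt\gamma}.
\]
For both distribution classes, uniformly over $d_x\ge d_y$,
\begin{align*}
\Ndir(\epsilon,\Delta,\gamma)&=\Theta\big(d_x^{1-1/k}d_y^{1/k}\big)\quad\text{with }k=\lceil\kappa\rceil,&&\text{if }\kappa\notin\mathbb Z,\\
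\Ncor(\epsilon,\gamma)&=\Theta\big(d_x^{1-1/k}d_y^{1/k}\big)\quad\text{with }k=\lceil\kappa_{\mathrm{cor}}\rceil,&&\text{if }\kappa_{\mathrm{cor}}\notin\mathbb Z.
\end{align*}
\end{theorem}

Equivalently, the minimax error is asymptotically constant between consecutive thresholds, even though the sample size may grow there by a polynomial factor.

\begin{corollary}[Limiting minimax angle]\label{cor:limit}
Fix $\Delta,\gamma$ and an integer $k\ge1$. Put $r=1-\Delta$ and $\tau_k=\tanh((k-1)\artanh\sqrt\gamma)$. Let $d_y\to\infty$, $N/N_k\to\infty$ and $N/N_{k+1}\to0$. Then $\inf\{\epsilon:\Ndir(\epsilon,\Delta,\gamma)\le N\}\to\sin^2\psi$, where
\[
\psi=\frac\pi2\quad\text{if }r>\tau_k,\qquad\qquad
\psi=\frac12\arcsin\frac{1/\tau_k-\tau_k}{1/r-r}\quad\text{if }r<\tau_k .
\]
\end{corollary}

\paragraph{Comparison to \citet{KV18}} For scalar $y$, the quantity $\rho_1^2$ is the explained variance of a regression. It can be estimated from $O(\sqrt{d_x})$ samples when $\Exx$ is known \citep{Dicker14}. For unknown well-conditioned $\Exx$, \citet{KV18} proved an upper bound of the form $d_x^{1-1/\log(1/\epsilon)}$, and a lower bound of the same form at $\gamma=\frac12$. Algorithm~\ref{alg} is a multi-output, split-sample version of their estimator, and the idea is theirs. At $d_y=1$, our result for $\Ncor$ refines theirs by locating the thresholds. The main new content is at $d_y\ge2$: the direction problem, the role of the gap, and the factor $d_y^{1/k}$. A scalar instance placed along an unknown direction would not give this factor. Such an instance has $\rho_2=0$, so $O(N_2)$ samples already locate the direction.

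\subsection{All parameters varying}

\begin{theorem}[Bounds with universal constants]\label{thm:uniform}
Consider the Gaussian class with $\epsilon,\Delta,\gamma\le\frac18$. Put
\[
B:=\frac{d_y}{\epsilon\Delta^2}+\frac{\sqrt{d_xd_y}}{\sqrt\epsilon\,\Delta^2},\qquad
\ell:=\frac1{\sqrt\gamma}\log\frac1{\epsilon\Delta}.
\]
Then
\[
c\,\big(B+N_{1+\ell/13}\big)\;\le\;\Ndir(\epsilon,\Delta,\gamma)\;\le\;
C\Big(B+\min\Big\{d_x,\;N_{2+\ell}\log\frac{e\,d_x}{d_y}\Big\}\Big).
\]
In particular, $\Ndir=\Theta(B+d_x)$ with universal constants whenever $\ell\ge\log(d_x/d_y)$.
\end{theorem}

\paragraph{Comparison to prior analysis} \citet{CZ18} found separate rates for the two views when the residual correlations vanish. The term $B$ is their rate, and we include a short proof of its necessity for completeness. \citet{ML20} allow residual correlations, at the price of $d_x$ in place of $\sqrt{d_xd_y}$. Both papers analyze ERM, so both need $N>d_x$; see Table~\ref{t:summary}. The scale $N_2=\sqrt{d_xd_y}$ is known from independence testing \citep{Ramdas16}. When both dimensions are proportional to $N$, \citet{BG23} analyze ERM, and \citet{DHL26} find the sharp recovery threshold for a single canonical pair with identity covariances. We know of no earlier bound for CCA with $d_y\ge2$ at the scales $N_3,N_4,\dots$.

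\begin{table}[h]
\centering
\caption{Samples for $\err(\hat v)\le\epsilon$ with Gaussian inputs. Earlier bounds are shown by their leading terms.}
\label{t:summary}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Source & Regime & Samples\\\hline
\citet{Gao19} & small $\epsilon$ & $\tilde O\big(d_x/(\epsilon\Delta^2)\big)$\\
\citet{CZ18} & $\rho_2=0$ & $O(B+d_x/\Delta^{4/3})$\\
\citet{ML20} & any $\gamma$ & $O\big(d_y/(\epsilon\Delta^2)+d_x/(\sqrt\epsilon\Delta^2)\big)$\\\hline
Theorem~\ref{thm:uniform} & $\ell\ge\log(d_x/d_y)$ & $\Theta(B+d_x)$\\
Theorem~\ref{thm:exact} & fixed $\epsilon,\Delta,\gamma$ & $\Theta\big(d_x^{1-1/\lceil\kappa\rceil}d_y^{1/\lceil\kappa\rceil}\big)$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

At fixed accuracy, the linear sample complexity of CCA can be lowered by a factor of order $(d_x/d_y)^{1/k}$, and no further, if one asks only for $v^*$ or $\rho_1$. The condition number is absent from the leading term of the ERM bounds for sub-Gaussian inputs, but it controls the exponent once $N<d_x$.

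Some cases remain open. Theorem~\ref{thm:exact} excludes integer $\kappa$, and Theorem~\ref{thm:uniform} leaves a logarithmic factor and the constant multiplying $\ell$ undetermined. We have not proved upper bounds for the polynomial-tail and bounded classes of \citet{Gao19}. We also do not know whether the thresholds $N_k$ can be attained with $O(d_x)$ memory when $d_y$ grows.

\appendix
\section{Auxiliary Lemmas}

We use the standard covariance bound \citep[Theorem~5.39 and Remark~5.40]{Vershynin12}. If a random vector in $\R^j$ has sub-Gaussian norm $O(1)$ and second moment matrix $E$, then its empirical second moment matrix $\Sigma$ from $n$ samples satisfies
\begin{equation}\label{e:cov}
\bbE\norm{\Sigma-E}\le C\big(\sqrt{j/n}+j/n\big).
\end{equation}

\begin{lemma}\label{lem:cov}
Let $z=(x,y)$ be sub-Gaussian with $\norm\Exx,\norm\Eyy\le1$. Let $E$ and $\Sigma$ be its population and empirical covariances, with $n\ge d_y$. For fixed matrices $A,A'$ with $d_y$ columns,
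\[
\bbE\norm{A'^\top(\Sigma-E)A}\le C\sqrt{d_y/n}\,\norm A\norm{A'},\qquad
\bbE\norm{(\Sigma-E)A}\le C\sqrt{d_x/n}\,\norm A .
\]
\end{lemma}
\begin{proof}
Take $\norm A=\norm{A'}=1$. The first bound is~\eqref{e:cov} for the vector $(A^\top z,A'^\top z)$. If $n\ge d_x$, the second is~\eqref{e:cov} for $z$. If $n<d_x$, use $\norm{EA}\le2$ and $\norm{\Sigma A}\le\norm\Sigma^{1/2}\norm{A^\top\Sigma A}^{1/2}$. By~\eqref{e:cov}, $\bbE\norm\Sigma\le Cd_x/n$ and $\bbE\norm{A^\top\Sigma A}\le C$, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[Gaussian divergences]\label{lem:div}
(a) If $K,K'\succeq I/2$, then $\KL(\calN(0,K)\,\|\,\calN(0,K'))\le2\norm{K-K'}_F^2$.

(b) Let $v$ be uniform on the unit sphere of $\R^m$. If $|b_i|\le\frac12$ and $\sum_ib_i^2\le\mu m$ with $\mu<\frac12$, then
\[
1+\chi^2\Big(\bbE_v\textstyle\bigotimes_i\calN(0,I+b_ivv^\top)\,\Big\|\,\bigotimes_i\calN(0,I)\Big)\le(1-2\mu)^{-1/2}.
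\]
\end{lemma}
\begin{proof}
(a) The divergences in the two directions sum to $\frac12\norm{K^{-1/2}(K-K')K'^{-1/2}}_F^2$.

(b) Let $v'$ be an independent copy of $v$. A Gaussian integral shows that the left side equals $\bbE\prod_i(1-b_i^2(v^\top v')^2)^{-1/2}$. This is at most $\bbE\exp(\mu m(v^\top v')^2)$. The even moments of $\sqrt m\,v^\top v'$ are at most those of $g\sim\calN(0,1)$, and $\bbE e^{\mu g^2}=(1-2\mu)^{-1/2}$.
\end{proof}

\begin{lemma}[Fano's inequality]\label{lem:fano}
Let $m\ge2$, $\beta\in(0,1)$ and $\epsilon\in(0,\frac12]$. A unit vector $v\in\R^m$ is drawn from a prior, and a unit vector $\hat v$ is computed from data with law $P_v$. Suppose that $\KL(P_v\|P_{v'})\le J$ on the support of the prior. Then $J\ge c\beta m$ in each of the following cases.
\begin{enumerate}
\item[(a)] $v=\sqrt{1-\epsilon}\,e_1+\sqrt\epsilon\,w$ with $w$ uniform on the unit sphere of $e_1^\perp$, and $1-(\hat v^\top v)^2\le(1-\beta)\epsilon$ with probability at least $0.65$.
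\item[(b)] $v$ is uniform on the unit sphere, $\beta m\ge3$, and $(\hat v^\top v)^2\ge\beta$ with probability at least $0.65$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that a fixed $\hat v$ succeeds with prior probability at most $p_0:=\min(\frac12,e^{-\beta m/4})$. On the unit sphere of $\R^j$, the cap $\{w_1\ge t\}$ with $0<t<1$ has measure at most $\min(\frac12,e^{-jt^2/2})$ \citep[Lemma~2.2]{Ball97}. In case (b) this gives the bound $2e^{-\beta m/2}\le p_0$.

In case (a), write $\pm\hat v=\cos\phi\,e_1+\sin\phi\,\hat w$ with $\phi\in[0,\frac\pi2]$ and $\hat w\perp e_1$ a unit vector, and let $t=\hat w^\top w$. Then
\[
\pm\hat v^\top v=\sqrt{1-\epsilon}\cos\phi+\sqrt\epsilon\,t\sin\phi .
\]
If $t\le0$, the square of this is at most $\max(1-\epsilon,\epsilon)=1-\epsilon$, so $\hat v$ fails. For any $t$, the square is at most $1-\epsilon+\epsilon t^2$. Success therefore forces $t\ge\sqrt\beta$, and the cap bound applies with $j=m-1\ge m/2$.

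By convexity, the mutual information between $v$ and the data is at most $J$. Apply data processing to the success event under the joint law and under the product of the marginals. This bounds $J$ below by the divergence between Bernoulli laws with means $0.65$ and $p_0$. That divergence is at least $\max\{2(0.15)^2,\;0.65\,\beta m/4-\log2\}\ge c\beta m$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:nodes}}
For $k=1$ take $t_1=L_1=1$. For $k\ge2$ let $f_*(t)=\mathcal T_{k-1}\big(\frac{1+\gamma-2t}{1-\gamma}\big)$. There are points $\gamma=t_1<\dots<t_k=1$ with $f_*(t_a)=(-1)^{a-1}$. Lagrange interpolation gives $f(0)=\sum_aL_af(t_a)$ whenever $\deg f<k$, with $L_a=\prod_{b\ne a}\frac{t_b}{t_b-t_a}$. The sign of $L_a$ is $(-1)^{a-1}$, so $\sum_a|L_a|=\sum_aL_af_*(t_a)=f_*(0)=1/\eta_k$. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}
The determinant in~\eqref{e:prior} cancels the one in the density of $X$ given $U$. Hence $(U,X)$ has density proportional to
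\[
\exp\Big(-\tfrac p2\norm U_F^2-\tfrac12\norm X_F^2-\tfrac12\textstyle\sum_aq_a\norm{XU_a}_F^2\Big).
\]
So given $X$, all columns of $U$ are independent, and
\begin{equation}\label{e:post}
\text{each column of $U_a$ has law }\calN\big(0,(pI+q_aX^\top X)^{-1}\big).
\end{equation}
Each column of $XU_a$ then has covariance $G(I+q_aG)^{-1}$. It follows that the entries of the matrices $t_a^{-1/2}Q^\top XU_a$ are independent centered Gaussians. Those in row $i$ have variance
\[
\frac{s_i}{t_a(1+q_as_i)}=1-\phi_a(s_i),\qquad\text{where}\quad\phi_a(s):=\frac{t_a(1-s)}{t_a+(1-t_a)s}.
\]
The denominator of $\phi_a$ is at least $t_a$, so $|\phi_a(s)|\le|1-s|$.

By~\eqref{e:model}, $Y=\sum_at_a^{-1/2}XU_a\Omega_a^{1/2}+\Xi(I-M)^{1/2}$, where $\Xi$ is a standard Gaussian matrix independent of $(U,X)$. So the rows of $Q^\top Y$ are independent centered Gaussians, with covariances $K_M(s_i)$ given by
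\[
K_M(s)=\sum_a(1-\phi_a(s))\Omega_a+I-M=I-\sum_a\phi_a(s)\Omega_a .
\]
Since $\Omega_a\succeq0$ and $\sum_a\Omega_a\preceq I$, we get $\norm{K_M(s)-I}\le|1-s|$. The definition of $\Omega_a$ gives $K_M(s)-K_{M'}(s)=h(s)(M'-M)$ with $h=\sum_aL_a\phi_a$.

It remains to show that $h=\prod_a\phi_a$. This is clear at $s=1$. Otherwise put $z=1/s-1$, so that $z>-1$, $z\neq0$ and $\phi_a(s)=\frac{zt_a}{1+zt_a}$. Let $f$ be the polynomial of degree less than $k$ with $f(t_a)=1/(1+zt_a)$ for all $a$. By Lemma~\ref{lem:nodes}, $h(s)=1-f(0)$. The polynomial $1-(1+zt)f(t)$ has degree at most $k$, vanishes at every $t_a$, and equals $1$ at $t=-1/z$. It is therefore $\prod_a\frac{t_a-t}{t_a+1/z}$. Setting $t=0$ gives $h(s)=\prod_a\phi_a(s)$. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}
Note that $km\le N\le p$.

\textbf{The Gram matrix.} Write $X=Z\Exx^{1/2}$, with $Z$ standard Gaussian and independent of $U$. Let $\Pi$ be the projection onto the column span of $U$, which has rank at most $N$. Since $0\preceq I-\Exx\preceq\Pi$, the bound~\eqref{e:cov} gives
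\[
\bbE\norm{G-I}\le\bbE\norm{ZZ^\top/p-I}+\bbE\norm{Z\Pi}^2/p\le C\sqrt{N/p}.
\]

\textbf{The matrix $U$.} By~\eqref{e:post} we may write $\sqrt p\,U_a=\Gamma_a-R_a\Gamma_a$. Here $\Gamma=[\Gamma_1,\dots,\Gamma_k]$ is standard Gaussian and independent of $X$, and $R_a=I-(I+q_aX^\top X/p)^{-1/2}$. Condition on $X$ and use an eigenbasis of $X^\top X$. In this basis $[R_1\Gamma_1,\dots,R_k\Gamma_k]$ has at most $N$ nonzero rows and at most $N$ columns. Its entries are independent centered Gaussians of variance at most one. By Jensen's inequality, raising all variances to one can only increase the expected norm, which is therefore at most $C\sqrt N$. Thus $\bbE\norm{U-\Gamma/\sqrt p}\le C\sqrt{N/p}$. Also $\bbE\norm{\Gamma^\top\Gamma/p-I}\le C\sqrt{N/p}$ by~\eqref{e:cov}. Markov's inequality now gives the probability statement, for a large enough $C_0$.

\textbf{The population covariances.} Suppose that $\norm{U^\top U-I}\le\theta$, and let $V=\diag(q_1I_m,\dots,q_kI_m)$. The eigenvalues of $\Exx^{-1}=I+UVU^\top$ lie between $1$ and $1+(1+\theta)(1/\gamma-1)\le(1+\theta)/\gamma$. The covariance of $U^\top x$ is $((U^\top U)^{-1}+V)^{-1}$. It lies between $1-\theta$ and $1+\theta$ times the matrix $(I+V)^{-1}=\diag(t_1I_m,\dots,t_kI_m)$. By~\eqref{e:model}, $\Cov(\bbE[y\mid x])$ then lies between $1-\theta$ and $1+\theta$ times $\sum_a\Omega_a=M$. The formula for $\Cov(y\mid x)$ is immediate from~\eqref{e:model}. \qed

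\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: parameters.} Let $c_0>0$ be a small constant depending only on $\delta$, with $C_0\sqrt{c_0}\le\delta/10$. Choose $A\ge3$ such that $c_0\sqrt t\ge\log t$ for all $t\ge A$. If $d_x<2A$, then $N_{k+1}<2A$ and the claims hold with $c_\delta\le1/(2A)$.

Otherwise put $p=d_x$ and $m=\min(d_y,\lfloor p/A\rfloor)$. Then $m\ge d_y/(2A)$, and $m\ge2$ if $d_y\ge2$. An instance with $y\in\R^m$ can be padded with independent standard Gaussian coordinates. This preserves $\rho_1$ and the gap, and deleting the extra coordinates of $\hat v$ does not increase its error. So we may replace $d_y$ by $m$, which changes $N_{k+1}$ by a factor of at most $\sqrt{2A}$.

If $k>\log(p/m)$, replace $k$ by $\lfloor\log(p/m)\rfloor\ge1$. The hypothesis on $k$ still holds, and the new $N_{k+1}$ is at least $p/e$. So we may assume that $k\le\log(p/m)$.

It now suffices to show that every estimator fails with $N:=\lfloor c_0\,p^{k/(k+1)}m^{1/(k+1)}\rfloor$ samples. By the choice of $A$ we have $c_0\sqrt{pm}\ge km$, so $N\ge km$. Moreover,
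\begin{equation}\label{e:budget}
\theta=C_0\sqrt{N/p}\le\delta/10,\qquad N\theta^{2k}\le C_0^{2k}c_0^{k+1}m\le c_0m .
\end{equation}
We use the construction of Section~\ref{sec:lower} with $\gamma'$ in place of $\gamma$. In part (c), set $\Delta=2\epsilon$ and $\Delta'=2\epsilon'$. In all parts, put $r=1-\Delta'$ and
\[
M_0=r^2I,\qquad M_v=r^2I+(1-r^2)vv^\top\quad\text{for unit vectors }v .
\]

\textbf{Step 2: admissibility.} In parts (b) and (c), \eqref{e:equiv} turns the hypothesis into $\eta_k\ge\frac{1-r^2}{1+r^2}$. Then $M_0$ and all $M_v$ are admissible for $D=\frac{1+r^2}2I$.

In part (a), the hypothesis is $\eta_k\ge\eta_*$, where $\eta_*$ is evaluated at $(\epsilon',\Delta')$. Let $v=\sqrt{1-\epsilon'}e_1+\sqrt{\epsilon'}w$, with $w\perp e_1$ a unit vector. Take $D=\diag(D_1,D_2,\dots,D_2)$, where
\[
D_1=r^2+(1-r^2)(1-\epsilon')\;\ge\;D_2=r^2+(1-r^2)\epsilon' .
\]
Both $D$ and $M_v$ preserve the plane spanned by $e_1$ and $w$. On that plane, $M_v$ has diagonal $(D_1,D_2)$, off-diagonal entry $b=(1-r^2)\sqrt{\epsilon'(1-\epsilon')}$, and determinant $r^2$. So the eigenvalues of $D^{-1/2}M_vD^{-1/2}$ there are $1\pm b/\sqrt{r^2+b^2}=1\pm\eta_*$. Comparing smallest eigenvalues on the plane gives $r^2\ge(1-\eta_*)D_2$. On the orthogonal complement, $D^{-1/2}M_vD^{-1/2}$ is therefore the scalar $r^2/D_2\in[1-\eta_*,1]$. Hence all these $M_v$ are admissible for the same $D$.

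\textbf{Step 3: the instances are valid.} Suppose that $\norm{U^\top U-I}\le\theta$. By Lemma~\ref{lem:prior}, $\gamma I\preceq\Exx\preceq I$ and $(1-\theta)I\preceq\Eyy\preceq(1+\theta)I$. Note that $\frac{1+\theta}{1-\theta}\le1+\frac\delta4<\frac1\gamma$. So Assumption~1 holds after dividing $y$ by the known number $\sqrt{1+\theta}$, which does not affect the estimation problem.

The $\rho_j^2$ are the generalized eigenvalues of the pair $(\Cov(\bbE[y\mid x]),\Eyy)$, and $v^*$ is its top eigenvector. Let $a$ be a unit vector with $Ma=r^2a$. The variable $a^\top y$ has explained variance at most $(1+\theta)r^2$ and residual variance $1-r^2$. The explained fraction $\varrho^2$ of its variance therefore satisfies
\[
\frac{\varrho^2}{1-\varrho^2}\le(1+\theta)\frac{(1-\Delta')^2}{\Delta'(2-\Delta')}
\le\frac{1+\theta}{1+\delta}\cdot\frac{(1-\Delta)^2}{\Delta(2-\Delta)},
\]
because $(1-t)^2/(2-t)$ decreases on $(0,1)$. As $\theta<\delta$, this gives $\varrho<1-\Delta$. There are two consequences.
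\begin{itemize}
\item Under $M_0$, we have $\rho_1<1-\Delta$.
\item Under $M_v$, the Courant--Fischer theorem on $v^\perp$ gives $\rho_2<1-\Delta$. Also $v^\top y$ has no residual variance. So $\rho_1=1$, Assumption~2 holds, and $v^*$ is a multiple of $v$.
\end{itemize}
Under $M_v$ we have $\err(\hat v)=\min_t\norm{\Eyy^{1/2}(v-t\hat v)}^2/\norm{\Eyy^{1/2}v}^2$. For a unit vector $\hat v$ this implies
\begin{equation}\label{e:euclid}
1-(\hat v^\top v)^2\le\tfrac{1+\theta}{1-\theta}\err(\hat v)\le(1+\tfrac\delta4)\err(\hat v).
\end{equation}

\textbf{Step 4: parts (a) and (b).} Draw $v$ independently of $(U,X)$. In part (a) use the prior of Lemma~\ref{lem:fano}(a) with $\epsilon'$, and in part (b) use the uniform prior. Suppose that an estimator meets its guarantee. With probability at least $\frac23-0.01>0.65$, it succeeds and both events of Lemma~\ref{lem:prior} hold. In that case~\eqref{e:euclid} gives the success event of Lemma~\ref{lem:fano} with $\beta=\delta/4$, because
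\[
(1+\tfrac\delta4)\epsilon\le(1-\tfrac\delta4)\epsilon'\qquad\text{and}\qquad(1+\tfrac\delta4)(1-\tfrac\delta2)\le1-\tfrac\delta4 .
\]
In part (b), the condition $\beta m\ge3$ holds once $d_y\ge24A/\delta$.

Hence there is a value of $X$ with $\norm{G-I}\le\theta$ given which that success event has probability at least $0.65$. Condition on this value, which leaves the prior of $v$ unchanged. By Lemma~\ref{lem:exact}, Lemma~\ref{lem:div}(a) and~\eqref{e:budget}, the divergence between the laws of $Y$ under $v$ and $v'$ is at most
\[
2N\theta^{2k}\norm{M_v-M_{v'}}_F^2\le4c_0m .
\]
Lemma~\ref{lem:fano} gives $4c_0m\ge c\delta m/4$, which is false for small $c_0$.

\textbf{Step 5: part (c).} We test $M_0$ against $M_v$ with $v$ uniform. By Step~3, an estimator that meets its guarantee gives a test, namely whether $\hat\rho\ge1-\epsilon$, that is correct with probability at least $0.65$ under each hypothesis. So the two laws of $(X,Y)$ are at total variation distance at least $0.3$.

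On the other hand, $X$ has the same law under both hypotheses. Fix $X$ with $\norm{G-I}\le\theta$. Since $D$ and $M_0$ are multiples of the identity, $K_{M_0}(s_i)=\sigma_iI$ with $\sigma_i\ge\frac12$. By Lemma~\ref{lem:exact}, $K_{M_v}(s_i)=\sigma_i(I+b_ivv^\top)$, where $b_i$ does not depend on $v$ and $|b_i|\le2\theta^k$. By~\eqref{e:budget}, $\sum_ib_i^2\le4c_0m$. Lemma~\ref{lem:div}(b) now bounds the total variation distance by $0.01+\frac12\big((1-8c_0)^{-1/2}-1\big)^{1/2}$. This is less than $0.3$ for small $c_0$, a contradiction. \qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:noise}}
Put $H=T^\top P_k(\Exx)T=\sum_j\alpha_j\Exy^\top\Exx^{j-1}\Exy$, and note that $\norm H\le2$.

We first bound the coefficients. Write $1-P_k(t)=\prod_i(1-t/z_i)$. The roots are $z_i=\gamma+(1-\gamma)z_i^0\ge z_i^0$, where $z_i^0\in(0,1)$ are the roots of $\mathcal T_{k-1}(1-2t)$. Hence
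\[
\textstyle\sum_j|\alpha_j|\le\prod_i(1+1/z_i^0)=\mathcal T_{k-1}(3)\le6^{k-1}.
\]

The batches are independent. So the second bound of Lemma~\ref{lem:cov} gives $\bbE\norm{W_j}\le\omega^j$, where $\omega=C\max(1,d_x/n)^{1/2}\ge2$. For $1\le j<k$ we have the telescoping identity
\begin{multline*}
\Sigma_{xy}^{(k)\top}W_j-\Exy^\top\Exx^{j-1}\Exy
=(\Sigma^{(k)}_{xy}-\Exy)^\top W_j\\
+\sum_{i=2}^j\Exy^\top\Exx^{j-i}(\Sigma^{(i)}_{xx}-\Exx)W_{i-1}
+\Exy^\top\Exx^{j-1}(\Sigma_{xy}^{(1)}-\Exy).
\end{multline*}
In each term, the centered covariance of one batch is multiplied on both sides by matrices that are independent of that batch and have $d_y$ columns. By the first bound of Lemma~\ref{lem:cov}, the expected norm of the right side is at most $C\sqrt{d_y/n}\sum_{i=0}^j\omega^i$. Summing over $j$ gives
\[
\bbE\norm{\widehat H-H}\le C\sqrt{d_y/n}\,(6\omega)^{k-1}.
\]

Next let $S=\Sigma^{(k)}_{yy}$ and $\nu=\norm{S-I}$, so that $\bbE\nu\le C\sqrt{d_y/n}$. Suppose that $\nu\le\frac12$. Then $|\hat\lambda|\le2\norm{\widehat H}$. The matrix $\widehat H-\hat\lambda S$ is negative semidefinite and annihilates $\hat v$. So $(\hat\lambda,\hat v)$ is a top eigenpair of $\widehat M:=\widehat H+\hat\lambda(I-S)$, and
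\begin{equation}\label{e:whiten}
\norm{\widehat M-H}\le2\norm{\widehat H-H}+2\nu\norm H .
\end{equation}
Markov's inequality, applied to $\nu$ and to $\norm{\widehat H-H}$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:angle}}
Let $r=1-\Delta$. After normalizing and choosing a sign, write $\hat v=\cos\psi\,v^*+\sin\psi\,v_\perp$, with $v_\perp\perp v^*$ a unit vector and $\psi\in[0,\frac\pi2]$. Put $w=-\sin\psi\,v^*+\cos\psi\,v_\perp$ and $\mu=\norm{Tv_\perp}^2\le\rho_2^2$. Since $\hat v$ is a top eigenvector, $w^\top\widehat M\hat v=0$ and $\hat v^\top\widehat M\hat v\ge w^\top\widehat Mw$.

First we show that $\psi<\frac\pi4$. We have
\[
(\hat v^\top\widehat M\hat v-w^\top\widehat Mw)\cos2\psi
=v^{*\top}\widehat Mv^*-v_\perp^\top\widehat Mv_\perp
\ge\rho_1^2-\rho_2^2-\eta(\rho_1^2+\rho_2^2)-2\zeta .
\]
The right side is positive by~\eqref{e:cond}, because $\sqrt{\epsilon(1-\epsilon)}\le\frac12$ and $\frac{\rho_1^2+\rho_2^2}{\rho_1^2-\rho_2^2}\le\frac{1+r^2}{1-r^2}\le\frac1{\eta_*}$. So $\cos2\psi>0$.

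Now suppose that $\sin^2\psi\ge\epsilon$. Since $\psi<\frac\pi4$,
\[
b:=|w^\top T^\top T\hat v|=(\rho_1^2-\mu)\sin\psi\cos\psi\ge(\rho_1^2-\rho_2^2)\sqrt{\epsilon(1-\epsilon)} .
\]
Together with $\rho_2\le r\rho_1$, this gives $\rho_1\sqrt\mu/b\le\Lambda$. The determinant of the form $T^\top T$ on the plane is the same in the bases $(v^*,v_\perp)$ and $(\hat v,w)$, so $\norm{T\hat v}^2\norm{Tw}^2=b^2+\rho_1^2\mu$. The hypothesis with $a=w$ and $a'=\hat v$ then yields
\[
b\le\eta\sqrt{b^2+\rho_1^2\mu}+\zeta\le b\,\eta/\eta_*+\zeta .
\]
Dividing by $b$ contradicts~\eqref{e:cond}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\kappa>1$, we have $k\ge2$. Take $n=\lceil C_2N_k\rceil$, with $C_2$ large. As $N_k^k=d_x^{k-1}d_y$ and $N_k\ge d_y$, the bound of Lemma~\ref{lem:noise} is
\[
\zeta=C_1^k\max\{(N_k/n)^{k/2},(d_y/n)^{1/2}\}\le C_1^kC_2^{-1/2}.
\]
This can be made arbitrarily small, independently of the dimensions. Since $\norm{P_k(\Exx)-I}\le\eta_k$, the matrix $\widehat M$ satisfies the perturbation hypothesis of Lemma~\ref{lem:angle} with $\eta=\eta_k$.

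(a) Assumption~2 and $\rho_1\le1$ give $\rho_2\le(1-\Delta)\rho_1$ and $\rho_1^2-\rho_2^2\ge\rho_1\Delta\ge\Delta^2$. By~\eqref{e:equiv}, $\eta_k<\eta_*$. So~\eqref{e:cond} holds for large $C_2$.

(b) The value $\rho_1$ lies in the interval
\[
\{\rho\in[0,1]:\ (1-\eta_k)\rho^2-\zeta\le\hat\lambda\le(1+\eta_k)\rho^2+\zeta\},
\]
and we output its midpoint. Note that $\sqrt{(1-\eta_k)/(1+\eta_k)}=\tanh((k-1)\artanh\sqrt\gamma)=\tau_k$. Any two points $\rho\le\rho'$ of the interval satisfy $\rho\ge\tau_k\rho'-\sqrt{2\zeta}$, so its length is at most $1-\tau_k+\sqrt{2\zeta}$. The hypothesis on $k$ says that $\tau_k>1-2\epsilon$. So the length is less than $2\epsilon$ for large $C_2$. \qed

\section{Proofs for Section~\ref{sec:total}}

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:limit}}
If $\kappa\notin\mathbb Z$ and $k=\lceil\kappa\rceil$, then $1\le k-1<\kappa<k$. Theorem~\ref{thm:upper} gives the upper bound. By continuity, $k-1\le\kappa(\epsilon',\Delta',\gamma')$ for small $\delta$, so Theorem~\ref{thm:lower}(a) applied to $k-1$ gives the lower bound. The same argument with Theorem~\ref{thm:lower}(c) handles $\Ncor$.

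For the corollary, put $\epsilon=\sin^2\psi$ with $0<\psi\le\frac\pi4$. Then
\[
\Lambda=\frac{2}{(1/r-r)\sin2\psi},\qquad\sinh\big(2(k-1)\artanh\sqrt\gamma\big)=\frac{2\tau_k}{1-\tau_k^2}.
\]
If $r<\tau_k$, then $\kappa(\epsilon,\Delta,\gamma)=k$ exactly at the stated angle, and $\kappa$ is strictly decreasing in $\epsilon$. Every larger error is eventually attained by Theorem~\ref{thm:upper}(a), and every smaller one is eventually excluded by Theorem~\ref{thm:lower}(a). If $r>\tau_k$, then $k<\kappa(\frac12,\Delta,\gamma)$, and Theorem~\ref{thm:lower}(b) applies for all small $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

\textbf{The lower bound $N_{1+\ell/13}$.} At the parameters $(2\epsilon,2\Delta,2\gamma)$ we have
\[
\arsinh\Lambda\ge\log\tfrac1{4\Delta\sqrt\epsilon}\ge\tfrac14\log\tfrac1{\epsilon\Delta},\qquad\artanh\sqrt{2\gamma}\le1.1\sqrt{2\gamma}.
\]
So $\kappa(2\epsilon,2\Delta,2\gamma)\ge1+\ell/13$. Apply Theorem~\ref{thm:lower}(a) with $\delta=1$ and $k=\lfloor\kappa(2\epsilon,2\Delta,2\gamma)\rfloor$.

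\textbf{The lower bound $B$.} Let $\rho=2\Delta\le\frac14$. Draw $v$ from the prior of Lemma~\ref{lem:fano}(a), with $m=d_y$ and with $4\epsilon$ in place of $\epsilon$. Any two vectors in its support satisfy $\norm{v-v'}^2\le16\epsilon$. Let
\[
x\sim\calN(0,I),\qquad y=\rho\,(u^\top x)\,v+(I-\rho^2vv^\top)^{1/2}\xi .
\]
If $\norm u^2\in[\frac12,\frac32]$, then $\norm{\Eyy-I}\le\frac1{32}$, $\rho_1\ge\Delta$, $\rho_2=0$, and $v^*$ is a multiple of $v$. As in Step~3 above, the instance is valid after rescaling $y$, and $\err(\hat v)\le\epsilon$ implies $1-(\hat v^\top v)^2\le2\epsilon$. So if $\norm u^2\in[\frac12,\frac32]$ with probability at least $0.99$, Lemma~\ref{lem:fano}(a) with $\beta=\frac12$ shows that a successful estimator forces $J\ge cd_y$.

First let $u$ be a fixed unit vector. Lemma~\ref{lem:div}(a), applied to the joint covariance, allows $J=CN\Delta^2\epsilon$. Hence $N\ge cd_y/(\epsilon\Delta^2)$. If $d_x$ is below a universal constant, this is already at least $cB$.

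Otherwise draw $u\sim\calN(0,I/d_x)$. Write $XX^\top/d_x=Q\diag(s_i)Q^\top$. Given $X$, the rows of $Q^\top Y$ are independent Gaussians with covariances $I+\rho^2(s_i-1)vv^\top\succeq I/2$. Also $\bbE\sum_i(s_i-1)^2=N(N+1)/d_x$. So Lemma~\ref{lem:div}(a) allows $J=C\Delta^4\epsilon N^2/d_x$, and $N\ge c\sqrt{d_xd_y}/(\sqrt\epsilon\Delta^2)$.

\textbf{The upper bound $B+d_x$.} Take three batches of size $n\ge C(B+d_x)$. Return the top generalized eigenvector of $(\widehat H,\Sigma_{yy}^{(3)})$, where
\[
\widehat H=\sym\big(\Sigma_{xy}^{(1)\top}\,\Psi\,\Sigma_{xy}^{(2)}\big),\qquad\Psi=\tfrac{n-d_x}n\big(\Sigma^{(3)}_{xx}\big)^{-1}.
\]
By equivariance we may assume that $\Exx=I$ and $\Eyy=I$. Each of the following estimates holds with probability at least $0.99$. By Lemma~\ref{lem:cov}, for $i=1,2$,
\[
\norm{\Sigma^{(i)}_{xy}}\le\rho_1+C\sqrt{d_x/n}\le2,\qquad
\norm{\Sigma_{xy}^{(1)\top}\Sigma_{xy}^{(2)}-T^\top T}\le C\sqrt{d_y/n}\,\big(\rho_1+\sqrt{d_x/n}\big).
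\]
The second estimate uses the decomposition $(\Sigma_{xy}^{(1)}-T)^\top\Sigma_{xy}^{(2)}+T^\top(\Sigma^{(2)}_{xy}-T)$.

Let the $j\le2d_y$ columns of $F$ be an orthonormal basis for the column span of $[\Sigma^{(1)}_{xy},\Sigma^{(2)}_{xy}]$. Given the first two batches, $(F^\top(n\Sigma_{xx}^{(3)})^{-1}F)^{-1}$ is a $j\times j$ Wishart matrix with identity scale and $n-d_x+j$ degrees of freedom \citep[Theorem~3.2.11]{Muirhead82}. By~\eqref{e:cov}, $\norm{F^\top\Psi F-I}\le C\sqrt{d_y/n}$.

Combine these estimates with~\eqref{e:whiten}, taking $H=T^\top T$. With probability at least $0.9$, the output is a top eigenvector of a matrix within
\[
\zeta=C\big(\rho_1\sqrt{d_y/n}+\sqrt{d_xd_y}/n\big)
\]
of $T^\top T$. Since $\rho_1^2-\rho_2^2\ge\rho_1\Delta\ge\Delta^2$, condition~\eqref{e:cond} holds with $\eta=0$ once $n\ge CB$.

\textbf{The remaining upper bound.} Let $k=\lceil\ell\rceil+1$ and $n=\lceil C_2N_k\rceil$, where $C_2\ge e^6C_1^2$ is a large universal constant. If $n>d_x$, then $d_x\le CN_{2+\ell}$ and the previous bound suffices.

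Otherwise $(d_x/d_y)^{1/k}\ge C_2\ge e$, so $k\le\log(d_x/d_y)$. Algorithm~\ref{alg} then uses $kn\le CN_{2+\ell}\log(d_x/d_y)$ samples. In Lemma~\ref{lem:noise},
\[
\zeta\le(C_1^2/C_2)^{k/2}\le e^{-3k}\le(\epsilon\Delta)^3 .
\]
Moreover $\eta_k\le2e^{-2(k-1)\sqrt\gamma}\le2(\epsilon\Delta)^2$, while $\eta_*\ge\Delta\sqrt\epsilon/2$. Each term of~\eqref{e:cond} is therefore less than $\frac12$, and Lemma~\ref{lem:angle} gives $\err(\hat v)<\epsilon$. \qed

\end{document}
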